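# Universal deviation bounds with the exact rate for monitored finite-dimensional quantum systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the finite time deviations of the homodyne and photon counting records of a Markovian open quantum system of finite dimension $d$, without assuming detailed balance or primitivity. The probability that the time averaged signal visits a closed convex set after time $t$ is at most $F_d(tJ)$, where $J$ is the large deviation exponent of the set. For counting signals, the set must first be enlarged by $d-1$ clicks. The function $F_d$ is explicit, depends on $d$ alone, and decays like $x^{2(d-1)}e^{-x}$. For $d\ge2$ it is optimal at every point up to a factor $120(d-1)$, and the number $d-1$ of clicks cannot be lowered. We also show that $J$ is a supremum of Dirichlet form exponents over all faithful reference states. The deviation bound of Benoist, Hänggli and Rouzé corresponds to choosing the invariant state.

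## 1 Introduction

Suppose that a mean is estimated from $t$ independent samples. By Chernoff's inequality, the estimate falls in a closed convex set $C$ with probability at most $e^{-tJ(C)}$, where $J(C)$ is the infimum of Cramér's rate function over $C$. This bound holds at finite $t$, it has the exact exponential rate, and the law of the samples enters it only through the number $tJ(C)$. Ville's inequality [2] shows that it even controls the event of visiting $C$ at any later time.

For Markov processes, one of these features is usually given up. Wu's inequality [3] has a simple prefactor, but its exponent comes from the Dirichlet form and need not be exact without reversibility. Bounds based on the Perron eigenvector of the tilted chain [4] have the exact rate, with a prefactor that depends on the chain and on the size of the deviation. Moulos and Anantharam [5] removed the dependence on the deviation under positivity assumptions on the transition matrix. The method of types [6] gives the exact rate up to a polynomial factor, but it counts transitions between finitely many states, whereas a quantum trajectory moves in a continuum of states.

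**Quantum setup.** Consider a $d$-level system whose average evolution is a quantum Markov semigroup (QMS) $t\mapsto e^{t\mathcal L}$. Some of its output channels are monitored by homodyne detectors or photon counters, and $E_t\in\mathbb R^\ell$ denotes the time averaged signal. If the QMS is primitive, with invariant state $\sigma$, then $E_t$ satisfies a large deviation principle with a rate function $J$ [1, 7]. Under this assumption, Benoist, Hänggli and Rouzé [1, Theorem 6] proved that for every initial state $\rho$ and every orthant $C$ above the mean,
$$
\mathbb P_\rho(E_t\in C)\le\|\sigma^{-1/2}\rho\,\sigma^{-1/2}\|_{L^2(\sigma)}\;e^{-tI_\sigma(C)} .\tag{1.1}
$$
The exponent $I_\sigma$ is expressed through the non-commutative Dirichlet form. They showed that $I_\sigma=J$ under KMS detailed balance, for suitably chosen Lindblad operators. In general one only has $I_\sigma\le J$. For a monitored Rabi oscillation, for instance, $I_\sigma$ vanishes on the whole range of the measured observable (Section 5.1).

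Girotti, Garrahan and Guţă [8] later proved Bernstein and Hoeffding type bounds for measurement records, and first passage times of counts were treated in [9]. These bounds involve relaxation parameters of the dynamics, such as the gap of a symmetrization, and do not in general reach $J$. For irreducible instruments in discrete time, Hayashi and Yoshida [10] obtained the exact rate. Their prefactor is given by the Perron eigenvector of the tilted map, so it again depends on the model and on the deviation.

**Summary of main results.** For $x\ge 0$ define
$$
F_d(x):=\inf_{0\le\theta<1}\Big(\frac{1+\theta}{1-\theta}\Big)^{2(d-1)}e^{-\theta x},\qquad F_d(\infty):=0 .\tag{1.2}
$$
Theorem 1 states that for every QMS in dimension $d$, every initial state and every closed convex set $C$,
$$
\mathbb P_\rho\big(\exists\,t'\ge t:\ E_{t'}\in C\big)\le F_d\big(tJ(C_t)\big).\tag{1.3}
$$
For homodyne signals $C_t=C$. For counting signals, $C_t$ is obtained from $C$ by allowing the removal of $d-1$ clicks. Compared with (1.1), the exponent is $J$ rather than $I_\sigma$, the bound is uniform over later times, and primitivity is not needed. No invariant state, eigenvector, mixing time or norm of the generator appears.

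The price is a polynomial factor of degree $2(d-1)$, and (1.3) is trivial as long as $tJ(C_t)\le4(d-1)$. Theorem 2 shows that this cannot be avoided: for $d\ge2$, no function can replace $F_d$ and be smaller by more than a factor $120(d-1)$. For purely homodyne signals, we prove optimality only up to one unit of dimension and a similar factor.

For large reversible systems, (1.1) can therefore still be the better bound. Theorem 3 extends it to an arbitrary faithful reference state $\omega$ and shows that $J=\sup_\omega I_\omega$. This links the rate function to Dirichlet forms without any symmetry assumption.

To prove (1.3), we observe the trajectory at its ladder times, as is classically done for Markov additive processes [11]. We then replace the Perron eigenvector, which can be arbitrarily ill conditioned, by an operator monotone function of it. This function is built from the $d$ eigenvalues so that the condition number of the result has a universal bound. Bounds on matrix powers in terms of dimension and spectral radius go back to Pták and Young [12], and Szehr, Reeb and Wolf [13] developed spectral bounds for quantum channels in which the relevant dimension is $d^2$. We do not use these results, but our extremal example is a continuous time version of the model operator of [12].

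**Layout of the paper.** Section 2 describes the measurement records and the rate functions. Section 3 states the three theorems and proves Theorem 3. Theorem 1 is proved in Section 4. Section 5 contains the examples, which include the proof of Theorem 2. An estimate on Laguerre polynomials is deferred to Appendix A.

## 2 Notations and preliminaries

The system space is $\mathbb C^d$, and $n:=d-1$ throughout. States are density matrices, and inequalities between matrices refer to the positive semidefinite order. The adjoint of a map $\mathcal M$ on $M_d(\mathbb C)$ for the Hilbert–Schmidt product is $\mathcal M^*$. For a function $I$ on $\mathbb R^\ell$ we write $I(C):=\inf_CI$. Convex sets are assumed to be non-empty.

### 2.1 Quantum Markov semigroups and trajectories

Given $H=H^*$ and $L_1,\dots,L_k$ in $M_d(\mathbb C)$, let
$$
K:=-iH-\frac12\sum_{j=1}^kL_j^*L_j,\qquad\mathcal L(A):=K^*A+AK+\sum_{j=1}^kL_j^*AL_j .
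$$
The QMS is *primitive* if it has a unique invariant state $\sigma$ and $\sigma>0$. By a standard criterion, this holds if and only if $K,L_1,\dots,L_k$ have no common invariant subspace other than $\{0\}$ and $\mathbb C^d$.

Fix $0\le q\le\ell\le k$ with $\ell\ge1$. Channels $1,\dots,q$ are monitored by homodyne detection and channels $q+1,\dots,\ell$ by counting. The remaining channels are unobserved, which we model by counting them and ignoring the result. The general orthonormal families of modes in [1] reduce to this case by a unitary recombination of the $L_j$, which leaves $\mathcal L$ unchanged.

Under a reference measure $\mathbb Q$, let $X_1,\dots,X_q$ be standard Brownian motions and $Y_{q+1},\dots,Y_k$ Poisson processes of unit intensity, all independent. Let $(\mathcal F_t)$ be their usual filtration, and let the matrix valued process $Z$ solve $Z_0=\mathrm{id}$ and
$$
\mathrm dZ_t=\Big[\Big(K+\frac{k-q}2\Big)\mathrm dt+\sum_{i\le q}L_i\,\mathrm dX_i(t)+\sum_{j>q}(L_j-\mathrm{id})\,\mathrm dY_j(t)\Big]Z_{t-}.
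$$
Then $Z_t\rho Z_t^*$ solves the linear filtering equation. The law $\mathbb P_\rho$ of the record up to time $t$ has density $\operatorname{Tr}[\rho Z_t^*Z_t]$ with respect to $\mathbb Q$; see [1, Section 2.2] and [14]. The signal and the estimator are
$$
N_t:=(X_1(t),\dots,X_q(t),Y_{q+1}(t),\dots,Y_\ell(t)),\qquad E_t:=N_t/t .
$$

We need two properties of $Z$. The first follows from the strong Markov property of the driving noise. If $\tau$ is a stopping time, then on $\{\tau<\infty\}$,
$$
N_{\tau+t}=N_\tau+N'_t,\qquad Z_{\tau+t}=Z'_tZ_\tau,\tag{2.1}
$$
where under $\mathbb Q$ the pair $(N',Z')$ is a copy of $(N,Z)$ independent of $\mathcal F_\tau$. The second follows from Itô's formula (compare [1, Section 4.1]). For $\lambda\in\mathbb R^\ell$,
$$
\mathbb E_{\mathbb Q}\big[e^{\lambda\cdot N_t}Z_t^*AZ_t\big]=e^{t\mathcal L_\lambda}(A),\tag{2.2}
$$
where the perturbed generator is
$$
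\mathcal L_\lambda(A):=\mathcal L(A)+\sum_{i\le q}\Big(\lambda_i(L_i^*A+AL_i)+\frac{\lambda_i^2}2A\Big)+\sum_{q<j\le\ell}(e^{\lambda_j}-1)L_j^*AL_j .
$$
The local martingales in this computation are true martingales, because $e^{\lambda\cdot N_t/2}Z_t$ solves a linear equation with constant coefficients and so has moments of all orders.

### 2.2 The rate function

Let $\Lambda(\lambda)$ be the largest real part of an eigenvalue of $\mathcal L_\lambda$, and set
$$
J(s):=\sup_{\lambda\in\mathbb R^\ell}\{\lambda\cdot s-\Lambda(\lambda)\}.
$$
By (2.2), the maps $e^{t\mathcal L_\lambda}$ are completely positive. For the generator of any semigroup of positive maps, the Perron–Frobenius theorem states that the largest real part of the spectrum is an eigenvalue with a positive semidefinite eigenvector. Moreover, a positive map attains its norm at $\mathrm{id}$, so
$$
\Lambda(\lambda)=\lim_{t\to\infty}\frac1t\ln\operatorname{Tr}\big[e^{t\mathcal L_\lambda}(\mathrm{id})\big]=\lim_{t\to\infty}\frac1t\ln\mathbb E_{\mathrm{id}/d}\big[e^{\lambda\cdot N_t}\big].\tag{2.3}
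$$
Hence $\Lambda$ is finite and convex, with $\Lambda(0)=0$. Fenchel's duality theorem [15, Theorem 31.1] then gives, for every closed convex set $C$,
$$
J(C)=\sup_{\lambda}\Big\{\inf_{s\in C}\lambda\cdot s-\Lambda(\lambda)\Big\}.\tag{2.4}
$$

We call $C$ *regular* if $J$ is finite at some interior point $s_0$ of $C$. In that case the expression in braces is at most $J(s_0)-\delta\|\lambda\|$ for some $\delta>0$. It is also upper semicontinuous, so the supremum is attained. For a primitive QMS, the large deviation principle [1, Section 3.2] and the convexity of $J$ give
$$
\lim_{t\to\infty}\frac1t\ln\mathbb P_\rho(E_t\in C)=-J(C)\qquad\text{for all regular }C\text{ and all }\rho.\tag{2.5}
$$
This is the sense in which $J$ is the exact rate.

### 2.3 Dirichlet forms

Let $\omega$ be any faithful state, not necessarily invariant. Put $\Gamma_\omega(A):=\omega^{1/2}A\omega^{1/2}$, and let $\langle A,B\rangle_\omega:=\operatorname{Tr}[\Gamma_\omega(A^*)B]$ be the KMS inner product, with norm $\|\cdot\|_{L^2(\omega)}$. For $i\le q<j\le\ell$ define
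$$
\mathcal E_\omega(A):=-\operatorname{Re}\langle A,\mathcal L(A)\rangle_\omega,\quad f_i^\omega(A):=\operatorname{Re}\langle A,L_i^*A+AL_i\rangle_\omega,\quad f_j^\omega(A):=\operatorname{Re}\langle A,L_j^*AL_j\rangle_\omega,
$$
$$
I_\omega(s):=\inf_{A\ge0,\ \|A\|_{L^2(\omega)}=1}\Big\{\mathcal E_\omega(A)+\frac12\sum_{i\le q}\big(s_i-f_i^\omega(A)\big)^2+\sum_{q<j\le\ell}D\big(s_j\,\|\,f_j^\omega(A)\big)\Big\}.
$$
Here $D(a\|b):=\sup_{\mu\in\mathbb R}\{\mu a-(e^\mu-1)b\}$, which equals $a\ln(a/b)-a+b$ for $a,b>0$.

For $\omega=\sigma$, this is the exponent in (1.1). In [1] it is written as the value of $I_\sigma$ at the corner of the orthant. The optimization performed there is over $\lambda\ge0$ and yields the infimum over the orthant, which is the form we use. The two agree when $\ell=1$.

## 3 Bounding the tail probability at the exact rate

### 3.1 The main upper bound

Set
$$
b(\lambda):=\max\{0,\lambda_{q+1},\dots,\lambda_\ell\},\qquad\Delta:=\Big\{v\in\mathbb R_+^\ell:\ v_1=\dots=v_q=0,\ \sum_jv_j\le1\Big\},
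$$
so that $b(\lambda)=\max_{v\in\Delta}\lambda\cdot v$. For a closed convex set $C$ and $t>0$, define the closed convex set
$$
C_t:=\Big\{s-\frac{d-1}t\,v:\ s\in C,\ v\in\Delta\Big\}.
$$
We have $C_t=C$ when all observed channels are homodyne, and more generally when $C$ is stable under decreasing the counting coordinates.

**Theorem 1.** *Consider any QMS on $M_d(\mathbb C)$, monitored as in Section 2.1, and any initial state $\rho$.*

*(i) For all $\lambda\in\mathbb R^\ell$ and $x\ge0$,*
$$
\mathbb P_\rho\Big(\sup_{t\ge0}\big\{\lambda\cdot N_t-t\Lambda(\lambda)\big\}\ge x+(d-1)\,b(\lambda)\Big)\le F_d(x).
$$

*(ii) For all $t>0$ and every closed convex set $C\subset\mathbb R^\ell$,*
$$
\mathbb P_\rho\big(\exists\,t'\ge t:\ E_{t'}\in C\big)\le F_d\big(tJ(C_t)\big).
$$
*Moreover, $J(C_t)$ increases to $J(C)$ as $t\to\infty$.*

The proof is given in Section 4. We record some elementary properties of $F_d$. For $d=1$ it equals $e^{-x}$, and Theorem 1 is the classical inequality. For $d\ge2$ it equals $1$ on $[0,4n]$, and for $x>4n$ the infimum in (1.2) is attained at $\theta=\sqrt{1-4n/x}$. Using $1\le1+\theta\le2$ and then optimizing over $\theta$, we find
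$$
\Big(\frac{ex}{2n}\Big)^{2n}e^{-x}\le F_d(x)\le\Big(\frac{ex}{n}\Big)^{2n}e^{-x}\qquad(x\ge2n).\tag{3.1}
$$
The bound in (ii) therefore decays at the rate $J(C)$, which matches (2.5). Finally, (1.2) gives
$$
e^{-(y-x)}F_d(x)\le F_d(y)\le F_d(x)\qquad(0\le x\le y).\tag{3.2}
$$

**Corollary 1.** *For a single homodyne signal ($q=\ell=1$), and for all $\rho$, $t>0$ and $x\ge0$,*
$$
\mathbb P_\rho\big(tJ(E_t)>x\big)\le2F_d(x).
$$

*Proof.* The set $\{tJ>x\}$ is the complement of a non-empty closed interval. Each of its at most two components is an increasing union of closed half-lines $C$ with $tJ(C)\ge x$. Apply Theorem 1(ii) to these half-lines. ∎

Thus, within any family of $d$-dimensional models, those whose rate function satisfies $tJ(E_t)\le x$ form a confidence region of level at least $1-2F_d(x)$. This holds however slowly the models relax.

### 3.2 Optimality of the bound

**Theorem 2.** *Let $d\ge2$ and $n=d-1$.*

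*(a) There is a primitive QMS on $M_d(\mathbb C)$ with one counting signal, and a state $\rho$, such that $C=(-\infty,0]$ satisfies $C_t=C$, $J(C)=1$ and, for all $t>0$,*
$$
\mathbb P_\rho(E_t\in C)\ge\frac{F_d(t)}{120\,n},\qquad\mathbb P_\sigma(E_t\in C)\ge\frac{F_d(t)}{120\,n(2n+1)} .
$$

*(b) For every $x\ge0$, there are a primitive QMS on $M_{d+1}(\mathbb C)$ with one homodyne signal, a state $\rho$ and numbers $t,c>0$ such that*
$$
tJ([c,\infty))\ge x\qquad\text{and}\qquad\mathbb P_\rho(E_t\ge c)\ge\frac{F_d(x)}{240\,n}.
$$

*(c) For all real numbers $n'<n$ and $x\ge 0$, there are a primitive QMS on $M_d(\mathbb C)$ with one counting signal, a state $\rho$ and numbers $t,c>0$ such that*
$$
tJ([c-n'/t,\infty))\ge x\qquad\text{and}\qquad\mathbb P_\rho(E_t\ge c)\ge\frac12 .
$$

The three models are constructed in Sections 5.2–5.4. By (a) and (3.1), the degree $2(d-1)$ is optimal even at a fixed time and for a stationary start. In particular, (1.1) becomes false for general convex sets if $I_\sigma$ is simply replaced by $J$. By (c), the correction of $d-1$ clicks cannot be reduced, even if $F_d$ is replaced by another function tending to zero.

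### 3.3 Irreversible semigroups: the rate function from Dirichlet forms

**Theorem 3.** *Consider any QMS on $M_d(\mathbb C)$, monitored as in Section 2.1, and a closed convex set $C$. For every faithful state $\omega$, every state $\rho$ and every $t>0$,*
$$
\mathbb P_\rho(E_t\in C)\le\|\Gamma_\omega^{-1}(\rho)\|_{L^2(\omega)}\,e^{-tI_\omega(C)},\qquad\text{and}\qquad\sup_{\omega}I_\omega(C)=J(C).
$$
*If the QMS is primitive and $C$ is regular, the supremum is attained.*

The first step of the proof is the argument of [1, Section 4.2], which does not use the invariance of the reference state. The second step is a non-commutative form of the classical diagonal scaling of a non-negative matrix by its Perron vectors [16].

*Proof.* *Step 1: the inequality.* The adjoint of $\mathcal L_\lambda$ in $L^2(\omega)$ is $\Gamma_\omega^{-1}\mathcal L_\lambda^*\Gamma_\omega$. Let $\mathcal S_\lambda$ be the average of $\mathcal L_\lambda$ and this adjoint, and let $\Lambda_\omega(\lambda)$ be the largest eigenvalue of $\mathcal S_\lambda$. By Trotter's formula, $\mathcal S_\lambda$ generates a semigroup of positive maps, so $\Lambda_\omega(\lambda)$ has an eigenvector $A_\lambda\ge0$. Therefore
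$$
\Lambda_\omega(\lambda)=\max_\gamma\ \operatorname{Re}\langle A,\mathcal L_\lambda(A)\rangle_\omega,\qquad A=\omega^{-1/4}\gamma^{1/2}\omega^{-1/4},
$$
where $\gamma$ ranges over states.

For a matrix $W$, put $\widetilde W=\omega^{-1/4}W\omega^{1/4}$. Then $\langle A,AW\rangle_\omega=\operatorname{Tr}[\gamma\widetilde W]$ is linear in $\gamma$, and so is its conjugate $\langle A,W^*A\rangle_\omega$. The quantity $\langle A,W^*AW\rangle_\omega=\operatorname{Tr}[\gamma^{1/2}\widetilde W^*\gamma^{1/2}\widetilde W]$ is non-negative, and it is concave in $\gamma$ by Lieb's theorem [17]. The function being maximized is thus concave in $\gamma$ and convex in $\lambda$. Sion's minimax theorem, followed by the explicit optimization in $\lambda$, gives
$$
\sup_\lambda\{\lambda\cdot s-\Lambda_\omega(\lambda)\}=I_\omega(s).
$$
Since $\Lambda_\omega$ is finite and convex, (2.4) also holds for the pair $(I_\omega,\Lambda_\omega)$.

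The norm of $e^{t\mathcal L_\lambda}$ on $L^2(\omega)$ is at most $e^{t\Lambda_\omega(\lambda)}$, and $\|\mathrm{id}\|_{L^2(\omega)}=1$. Hence
$$
\mathbb E_\rho[e^{\lambda\cdot N_t}]=\langle\Gamma_\omega^{-1}(\rho),e^{t\mathcal L_\lambda}(\mathrm{id})\rangle_\omega\le\|\Gamma_\omega^{-1}(\rho)\|_{L^2(\omega)}\,e^{t\Lambda_\omega(\lambda)} .
$$
Markov's inequality and (2.4) give the stated bound. By (2.3) we also get $\Lambda\le\Lambda_\omega$, so $I_\omega\le J$.

*Step 2: the choice of $\omega$.* Fix $\lambda$ and $\eta>\Lambda(\lambda)$. The matrices
$$
R:=\int_0^\infty e^{-\eta t}e^{t\mathcal L_\lambda}(\mathrm{id})\,\mathrm dt,\qquad R':=\int_0^\infty e^{-\eta t}e^{t\mathcal L^*_\lambda}(\mathrm{id})\,\mathrm dt\tag{3.3}
$$
are positive definite and satisfy $\mathcal L_\lambda(R)\le\eta R$ and $\mathcal L_\lambda^*(R')\le\eta R'$. Let
$$
W:=R^{-1/2}(R^{1/2}R'R^{1/2})^{1/2}R^{-1/2},\qquad\omega:=W^2/\operatorname{Tr}[W^2].
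$$
Then $WRW=R'$, so $\Gamma_\omega(R)$ is a positive multiple of $R'$. It follows that $\mathcal S_\lambda(R)\le\eta R$. Pairing with $A_\lambda$ and using $\langle A_\lambda,R\rangle_\omega>0$, we obtain $\Lambda_\omega(\lambda)\le\eta$. Thus $\Lambda=\inf_\omega\Lambda_\omega$, and (2.4) gives $J(C)=\sup_\omega I_\omega(C)$.

*Step 3: attainment.* We can write $\mathcal L_\lambda(A)=K_\lambda^*A+AK_\lambda+\sum_jc_jL_j^*AL_j$, with all $c_j>0$ and $K_\lambda=K+\sum_{i\le q}(\lambda_iL_i+\lambda_i^2/4)$. Now let $R\ge0$ be an eigenvector of $\mathcal L_\lambda$ for $\Lambda(\lambda)$, and let $v\in\ker R$. The identity $\langle v,\mathcal L_\lambda(R)v\rangle=0$ gives $RL_jv=0$ for all $j$. The identity $\mathcal L_\lambda(R)v=0$ then gives $RK_\lambda v=0$. So $\ker R$ is invariant under $K$ and all $L_j$, and primitivity forces $R>0$.

The same argument, applied to the adjoint operators, gives an eigenvector $R'>0$ of $\mathcal L_\lambda^*$. With these two matrices, Step 2 works for $\eta=\Lambda(\lambda)$. It remains to take a maximizer $\lambda$ in (2.4). ∎

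## 4 Proof of Theorem 1

The matrix $R$ of (3.3) gives an exponential supermartingale, and hence a tail bound whose prefactor is the condition number of $R$. In Section 4.1 we show that lowering the exponent by a factor $\theta<1$ allows us to replace $R$ by a well conditioned matrix, provided that the increments are non-negative and bounded. In Section 4.2 we obtain such increments from ladder times.

### 4.1 A well conditioned Lyapunov matrix

**Proposition 1.** *Let $R\in M_d(\mathbb C)$ be positive definite. Let $(V,y)$ be a random element of $M_d(\mathbb C)\times[0,\beta]$ such that*
$$
\mathbb E[V^*V]\le\mathrm{id},\qquad\mathbb E[e^yV^*RV]\le R.\tag{4.1}
$$
*Then for every $\theta\in[0,1)$ there is a matrix $G$ with*
$$
\mathbb E[e^{\theta y}V^*GV]\le G,\qquad\mathrm{id}\le G\le\Big(\frac{1+\theta}{1-\theta}\Big)^{2n}e^{n\theta\beta}\,\mathrm{id}.
$$

We will take $G$ proportional to $f(R)$, where $f$ has the form
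$$
f(z)=1+\int_{(0,\infty)}\frac z{z+s}\,\mu(\mathrm ds)\tag{4.2}
$$
for a finite positive measure $\mu$. The first lemma is a version of Hansen's operator Jensen inequality [18]. We include a proof based on the variational formula for parallel sums [19].

**Lemma 1.** *Under (4.1), every $f$ of the form (4.2) satisfies $\mathbb E[V^*f(e^yR)V]\le f(R)$.*

*Proof.* The constant term is covered by $\mathbb E[V^*V]\le\mathrm{id}$, so it suffices to treat $f_s(z)=z/(z+s)$. For $A>0$, diagonalization shows that
$$
\langle v,f_s(A)v\rangle=\min_w\big\{s^{-1}\langle w,Aw\rangle+\|v-w\|^2\big\}.
$$
Apply this to the matrix $e^yR$ and the vector $Vv$, with trial vector $Vw$. For all $v$ and $w$,
$$
\mathbb E\langle Vv,f_s(e^yR)Vv\rangle\le\mathbb E\big[s^{-1}e^y\langle Vw,RVw\rangle+\|V(v-w)\|^2\big]\le s^{-1}\langle w,Rw\rangle+\|v-w\|^2 .
$$
Minimizing over $w$ proves the claim. ∎

The second lemma constructs a function that grows at least like $z^\theta$ just above each eigenvalue of $R$, but whose total growth across the spectrum is bounded.

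**Lemma 2.** *Let $u_1\le\dots\le u_d$ be real numbers, $\beta\ge0$, $\theta\in[0,1)$ and $a:=\ln\frac{1+\theta}{1-\theta}$. There is a function $f$ of the form (4.2) such that $g(u):=\ln f(e^u)$ satisfies*
$$
g'\ge\theta\ \text{ on }\bigcup_{i=1}^d[u_i,u_i+\beta],\qquad g(u_d)-g(u_1)\le n(2a+\theta\beta).
$$

*Proof.* Define
$$
\xi_0:=\mathbf 1_{[-a,0)}+\theta\,\mathbf 1_{[0,\beta]}+\mathbf 1_{(\beta,\beta+a]},\qquad\xi(v):=\max_i\xi_0(v-u_i),
$$
$$
f(z):=\exp\int_{\mathbb R}\xi(v)\frac z{z+e^v}\,\mathrm dv .
$$
Note that $0\le\xi\le1$ and $\int\xi_0=2a+\theta\beta$.

*The function $f$ has the form (4.2).* It is holomorphic on $\mathbb C\setminus(-\infty,0]$ and positive on $(0,\infty)$. For $\operatorname{Im}z>0$, the imaginary part of the exponent is
$$
\int_0^\infty\xi(\ln s)\frac{\operatorname{Im}z}{|z+s|^2}\,\mathrm ds\in[0,\pi],
$$
so $\operatorname{Im}f(z)\ge0$. By Nevanlinna's representation [20, Theorem 6.2], a function with these three properties equals $c_0+c_1z+\int\frac z{z+s}\,\mu(\mathrm ds)$, with $c_0,c_1\ge0$ and $\mu$ a positive measure on $(0,\infty)$. Here $f(0+)=1$ and $f$ is bounded on $(0,\infty)$. Hence $c_0=1$, $c_1=0$ and $\mu$ is finite.

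*Lower bound on $g'$.* Let $\chi(z):=1/(1+e^z)$. This function is decreasing, $\chi(-z)=1-\chi(z)$, and $g(u)=\int\xi(v)\chi(v-u)\,\mathrm dv$. For $z\in[0,\beta]$,
$$
g'(u_i+z)\ge-\int\xi_0(v)\chi'(v-z)\,\mathrm dv=\theta+r(z)+r(\beta-z),
$$
where $r(z):=(1-\theta)\chi(z)-\chi(z+a)$. The sign of $r(z)$ is that of
$$
(1-\theta)(1+e^{z+a})-(1+e^z)=\theta(e^z-1).
$$
So $r\ge0$ on $[0,\infty)$, and $g'(u_i+z)\ge\theta$.

*Upper bound on the growth.* There is nothing to prove if $d=1$. Otherwise let $w(v):=\chi(v-u_d)-\chi(v-u_1)\in[0,1]$. Then
$$
g(u_d)-g(u_1)=\int\xi w\le\sum_{i=1}^d\int\xi_0(v-u_i)\,w(v)\,\mathrm dv .
$$
Each of the $d-2$ middle terms is at most $\int\xi_0$. Since $w(v)\le\chi(v-u_d)$, the last term is at most $\int\xi_0\chi$. Since $w(v)\le1-\chi(v-u_1)$, the first term is at most $\int\xi_0(1-\chi)$. The total is at most $(d-1)\int\xi_0$. ∎

*Proof of Proposition 1.* Apply Lemma 2 to the logarithms $u_i$ of the eigenvalues of $R$. The bound on $g'$ gives $e^{\theta y}f(R)\le f(e^yR)$ for $y\in[0,\beta]$. By Lemma 1, $\mathbb E[e^{\theta y}V^*f(R)V]\le f(R)$. Take $G:=f(R)/f(e^{u_1})$. Since $f$ is increasing, the spectrum of $G$ lies in $[1,e^{n(2a+\theta\beta)}]$. ∎

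### 4.2 Ladder times and the upper bound

*Proof of Theorem 1(i).* Fix $\lambda$, $\theta\in[0,1)$, $\eta>\Lambda(\lambda)$ and $h>0$. Write $b=b(\lambda)$ and $S_t:=\lambda\cdot N_t-\eta t$. All stopping arguments take place under $\mathbb Q$.

The matrix $R$ of (3.3) satisfies $e^{-\eta t}e^{t\mathcal L_\lambda}(R)\le R$, and $e^{t\mathcal L}(\mathrm{id})=\mathrm{id}$. By (2.1) and (2.2), for every vector $v$ the process $\|Z_tv\|^2$ is a martingale and $e^{S_t}\langle Z_tv,RZ_tv\rangle$ is a supermartingale. Both are non-negative and right-continuous.

Define $\tau_0:=0$ and
$$
\tau_{m+1}:=\inf\{t>\tau_m:\ S_t-S_{\tau_m}\ge h\},
$$
with $\tau_{m+1}=\infty$ if $\tau_m=\infty$. Almost surely, no two of the Poisson processes jump together, so the upward jumps of $S$ are at most $b$. Therefore $h\le S_{\tau_1}\le h+b$ on $\{\tau_1<\infty\}$.

Let $(V,y):=(Z_{\tau_1},S_{\tau_1})$ on this event, and $(V,y):=(0,0)$ otherwise. Optional stopping and Fatou's lemma give (4.1). Proposition 1, with $\beta=h+b$, provides a matrix $G$ such that
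$$
\mathbb E_{\mathbb Q}[e^{\theta y}V^*GV]\le G,\qquad\mathrm{id}\le G\le\kappa\,\mathrm{id},\qquad\kappa:=\Big(\frac{1+\theta}{1-\theta}\Big)^{2n}e^{n\theta(h+b)} .
$$
By (2.1) applied at $\tau_m$, the sequence
$$
M_m:=\mathbf 1_{\{\tau_m<\infty\}}\,e^{\theta S_{\tau_m}}\operatorname{Tr}\big[\rho Z_{\tau_m}^*GZ_{\tau_m}\big]
$$
is a non-negative supermartingale for $(\mathcal F_{\tau_m})_m$, and $M_0\le\kappa$.

Fix $c\in\mathbb R$ and $T>0$. Let $\nu$ be the first index $m$ with $\tau_m<\infty$ and $S_{\tau_m}>c-h$. If there is none, set $\nu=\tau_\nu=\infty$.

Suppose that $S_t>c$ for some $t\le T$. Since $S_{\tau_m}\ge mh$ and $S$ is bounded on $[0,T]$, there is a last index $m$ with $\tau_m\le t$. For this index $S_t-S_{\tau_m}<h$, so $\nu\le m$ and $\tau_\nu\le T$. The martingale property of the density and optional stopping for $M$ now give
$$
\begin{aligned}
\mathbb P_\rho\Big(\sup_{t\le T}S_t>c\Big)&\le\mathbb E_{\mathbb Q}\big[\mathbf 1_{\{\tau_\nu\le T\}}\operatorname{Tr}[\rho Z_T^*Z_T]\big]=\mathbb E_{\mathbb Q}\big[\mathbf 1_{\{\tau_\nu\le T\}}\operatorname{Tr}[\rho Z_{\tau_\nu}^*Z_{\tau_\nu}]\big]\\
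&\le e^{-\theta(c-h)}\,\mathbb E_{\mathbb Q}\big[\mathbf 1_{\{\nu<\infty\}}M_\nu\big]\le\kappa\,e^{-\theta(c-h)} .
\end{aligned}
$$
The right-hand side depends neither on $T$ nor on $\eta$, and the event on the left increases as $T\uparrow\infty$ and $\eta\downarrow\Lambda(\lambda)$. Taking these limits and then letting $h\downarrow0$, we get
$$
\mathbb P_\rho\Big(\sup_{t\ge0}\{\lambda\cdot N_t-t\Lambda(\lambda)\}>c\Big)\le\Big(\frac{1+\theta}{1-\theta}\Big)^{2n}e^{-\theta(c-nb)} .
$$
Let $c\uparrow x+nb$ and optimize over $\theta$. ∎

*Proof of Theorem 1(ii).* Put $\alpha(\lambda):=\inf_{s\in C}\lambda\cdot s-\Lambda(\lambda)$. Formula (2.4), applied to $C_t$, reads
$$
J(C_t)=\sup_\lambda\big\{\alpha(\lambda)-n\,b(\lambda)/t\big\}.
$$
This shows that $J(C_t)$ increases to $J(C)$.

If $J(C_t)=0$, the bound is trivial. Otherwise take $0<x<tJ(C_t)$ and choose $\lambda$ with $t\alpha(\lambda)\ge x+nb(\lambda)$. In particular $\alpha(\lambda)>0$. If $E_{t'}\in C$ for some $t'\ge t$, then
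$$
\lambda\cdot N_{t'}-t'\Lambda(\lambda)\ge t'\alpha(\lambda)\ge x+nb(\lambda).
$$
By (i), this has probability at most $F_d(x)$. Let $x\uparrow tJ(C_t)$. The result follows because $F_d$ is continuous by (3.2) and tends to zero at infinity. ∎

## 5 Examples

### 5.1 A monitored Rabi oscillation

Let $d=2$, $k=\ell=q=1$, $L_1=\sigma_z$ and $H=\frac\Omega2\sigma_y$ with $0<\Omega\le2$, where $\sigma_x,\sigma_y,\sigma_z$ are the Pauli matrices. The QMS is primitive with $\sigma=\mathrm{id}/2$, and $E_t$ estimates the mean of $2\sigma_z$, which is zero.

The Hamiltonian term is antisymmetric in $L^2(\sigma)$ and so disappears from $\mathcal S_\lambda$. This gives $\Lambda_\sigma(\lambda)=\lambda^2/2+2|\lambda|$ and
$$
I_\sigma(s)=\tfrac12\max\{|s|-2,0\}^2 .
$$
Thus (1.1) gives no decay for deviations of size $r\le2$.

In the Pauli basis, the eigenvalues of $\mathcal L_\lambda-\lambda^2/2$ are found to be $-2$ and the roots of $(z^2-4\lambda^2)(z+2)+\Omega^2z$. A positive root satisfies
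$$
4\lambda^2=z\Big(z+\frac{\Omega^2}{z+2}\Big)\ge\frac{\Omega^2z}2,
$$
where we used $\Omega\le2$. Since $\Lambda(\lambda)$ is a real eigenvalue of $\mathcal L_\lambda$, we get $\Lambda(\lambda)\le v\lambda^2/2$ with $v:=1+16/\Omega^2$. By Theorem 1, for all $\rho$ and all $t,r>0$,
$$
\mathbb P_\rho\big(\exists\,t'\ge t:\ E_{t'}\ge r\big)\le F_2\Big(\frac{tr^2}{2v}\Big),
$$
and $F_2(x)\le x^2e^{2-x}$ for $x\ge2$. The constant $v=\Lambda''(0)$ is the exact asymptotic variance.

### 5.2 A renewal process: proof of Theorem 2(a)

Let $\mathcal V\subset L^2(\mathbb R_+)$ be the $d$-dimensional space of functions $e^{-y/2}P(y)$, where $P$ is a polynomial of degree at most $n$. Let $\psi(y):=e^{-y/2}\mathsf L_n(y)$, where $\mathsf L_n$ is the $n$-th Laguerre polynomial. Then $\|\psi\|=1$ and $\int_0^\infty y\,\psi(y)^2\,\mathrm dy=2n+1$. We prove in Appendix A that
$$
p(t):=\int_t^\infty\psi(y)^2\,\mathrm dy\ge\frac{F_d(t)}{16e^2n}\qquad(t\ge0).\tag{5.1}
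$$

On $\mathcal V$, define $\partial\varphi:=\varphi'$ and $L\varphi:=\varphi(0)\psi$. Integration by parts gives $\partial+\partial^*+L^*L=0$. Hence $H:=i(\partial+\frac12L^*L)$ is self-adjoint, and the QMS defined by $H$ and $L$ has $K=\partial$. We count its only channel.

Every non-zero $\partial$-invariant subspace contains $e^{-y/2}$. The operator $L$ maps this vector to $\psi$, and the derivatives of $\psi$ span $\mathcal V$. The QMS is therefore primitive.

We have $\mathcal L_\lambda(A)=\partial^*A+A\partial+e^\lambda L^*AL$, and the only eigenvalue of $\partial$ is $-1/2$. The function $\Lambda$ is non-decreasing by (2.3), and by continuity of the spectrum it tends to $-1$ at $-\infty$. So (2.4) gives $J((-\infty,0])=1$.

The event $\{E_t\le0\}$ says that no click has occurred, and it has probability $\operatorname{Tr}[e^{t\partial}\rho\,e^{t\partial^*}]$. Since $e^{t\partial}\varphi=\varphi(\cdot+t)$, this equals $p(t)$ for $\rho=|\psi\rangle\langle\psi|$. As $16e^2<120$, the first bound follows from (5.1).

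Next, let
$$
\sigma:=\frac1{2n+1}\int_0^\infty e^{s\partial}|\psi\rangle\langle\psi|e^{s\partial^*}\,\mathrm ds .
$$
This is a state, and it is invariant because $-(\partial\sigma+\sigma\partial^*)$ and $L\sigma L^*$ both equal $|\psi\rangle\langle\psi|/(2n+1)$. Thus $\mathbb P_\sigma(E_t\le0)=(2n+1)^{-1}\int_t^\infty p$. The second bound follows from (5.1) and the inequality $\int_t^\infty F_d\ge F_d(t)$, which is a consequence of (3.2). ∎

### 5.3 A homodyne version: proof of Theorem 2(b)

We work on $\mathcal V\oplus\mathbb C\phi$, where $\phi$ is an additional unit vector, and let $\Pi$ be the projection onto $\mathcal V$. Extend the Hamiltonian of Section 5.2 by zero. For $c>0$, set
$$
L_1:=\frac c2\Pi,\qquad L_2(\varphi\oplus z\phi):=\varphi(0)\phi,\qquad L_3:=|\psi\rangle\langle\phi| .
$$
Only the first channel is observed, by homodyne detection. A common invariant subspace splits along $\Pi$, so the argument of Section 5.2 shows that the QMS is primitive. On block diagonal matrices, with $L$ as in Section 5.2,
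$$
\Big(\mathcal L_\lambda-\frac{\lambda^2}2\Big)(A\oplus\alpha)=\big(\partial^*A+A\partial+\alpha L^*L+c\lambda A\big)\oplus\big(\langle\psi,A\psi\rangle-\alpha\big).
$$

Fix $0<\delta<1$ and let $A:=\int_0^\infty e^{\delta s}e^{s\partial^*}e^{s\partial}\,\mathrm ds$, so that $\partial^*A+A\partial=-\delta A-\mathrm{id}$. Choose $\alpha>0$ with $\alpha L^*L\le\mathrm{id}$, and then $\mu>0$ with $\langle\psi,A\psi\rangle\le(\mu-\delta)\alpha$. None of these choices depends on $c$. They give
$$
\mathcal L_{\mu/c}(A\oplus\alpha)\le\Big(\mu-\delta+\frac{\mu^2}{2c^2}\Big)(A\oplus\alpha).
$$
Since $A\oplus\alpha>0$, the scalar on the right bounds $\Lambda(\mu/c)$ from above. Hence $J([c,\infty))\ge\delta-\mu^2/(2c^2)$, and so $\liminf_{c\to\infty}J([c,\infty))\ge1$.

Take $\rho=|\psi\rangle\langle\psi|$. With $\mathbb Q$-probability $e^{-2t}$, neither $Y_2$ nor $Y_3$ jumps before time $t$. On this event,
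$$
Z_t\psi=e^{t}\,e^{cX_1(t)/2-c^2t/4}\,e^{t\partial}\psi .
$$
Therefore
$$
\mathbb P_\rho(E_t\ge c)\ge p(t)\,\mathbb E_{\mathbb Q}\big[e^{cX_1(t)-c^2t/2}\,\mathbf 1_{\{X_1(t)\ge ct\}}\big]=\frac{p(t)}2 .
$$
Let $t:=x+1/100$, and take $c$ so large that $tJ([c,\infty))\ge x$. The claim follows from (5.1), (3.2) and $32e^{2.01}<240$. ∎

### 5.4 A photon cascade: proof of Theorem 2(c)

In a basis $|0\rangle,\dots,|n\rangle$, take $H=0$, a counted channel $L_1=\sum_{j=1}^n|j-1\rangle\langle j|$ and an unobserved channel $L_2=\varepsilon|n\rangle\langle0|$. For $\varepsilon>0$, a non-zero common invariant subspace contains $|0\rangle$, then $|n\rangle$, and then every basis vector. So the QMS is primitive.

Starting from $\rho=|n\rangle\langle n|$, the time of the $n$-th click is a sum of $n$ independent unit exponential variables, whatever the value of $\varepsilon$. Choose $t$ such that this sum is at most $t$ with probability $1/2$, and set $c:=n/t$.

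For $\varepsilon=0$ there are at most $n$ clicks, so $\Lambda\equiv0$ by (2.3). By continuity of the spectrum, $\Lambda(\lambda)\to0$ as $\varepsilon\to0$ for each fixed $\lambda$. For every $\lambda>0$,
$$
tJ([c-n'/t,\infty))\ge\lambda(n-n')-t\Lambda(\lambda).
$$
The left-hand side therefore tends to infinity as $\varepsilon\to0$. ∎

## A A lower bound on Laguerre polynomials

We prove (5.1). It is enough to show that
$$
e^{-x}\mathsf L_n(x)^2\ge\frac{F_d(x)}{16e^2n}\qquad(x\ge4n).\tag{A.1}
$$
Indeed, integrating (A.1) and using (3.2) gives (5.1) for $t\ge4n$. For $t<4n$ we have $p(t)\ge p(4n)$ and $F_d(t)=F_d(4n)$.

Fix $x\ge4n$. For $0<v\le n$, put
$$
\theta_v:=\sqrt{1-4v/x},\qquad B_v:=\frac{1+\theta_v}{1-\theta_v}=\frac{x(1+\theta_v)^2}{4v}.
$$
Then $B_v$ decreases in $v$, and $v(B_v+2+B_v^{-1})=x$.

The numbers $a_j:=(-1)^j\mathsf L_j(x)$ satisfy $a_0=1$, $a_1=x-1\ge B_1$ and
$$
ja_j=(x-2j+1)a_{j-1}-(j-1)a_{j-2}.
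$$
If $2\le j\le n$ and $a_{j-1}\ge B_{j-1}a_{j-2}>0$, then
$$
j\,\frac{a_j}{a_{j-1}}\ge x-2j+1-\frac{j-1}{B_{j-1}}\ge x-2j-\frac j{B_j}=jB_j .
$$
By induction, $a_n\ge\prod_{j=1}^nB_j$.

The function $v\ln B_v+\frac x2(1-\theta_v)$ tends to $0$ as $v\downarrow0$, and its derivative is $\ln B_v$. Hence, by (1.2),
$$
\exp\Big(2\int_0^n\ln B_v\,\mathrm dv\Big)=B_n^{2n}e^{(1-\theta_n)x}\ge e^xF_d(x).
$$
Finally, $\ln(1+\theta_v)$ is decreasing with values in $[0,\ln2]$. The second expression for $B_v$ and the bound $n!\le e\sqrt n\,(n/e)^n$ therefore give
$$
\int_0^n\ln B_v\,\mathrm dv-\sum_{j=1}^n\ln B_j\le\ln\frac{n!\,e^n}{n^n}+2\ln2\le\ln(4e\sqrt n).
$$
The last two displays and the lower bound on $a_n$ prove (A.1). ∎
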